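# Cross-validation of extreme conditional expectiles beyond the range of the data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators of extreme conditional expectiles and quantiles depend on a bandwidth and a threshold, and they are used at levels that no validation observation reaches. We construct a rule for choosing among arbitrary forecasts at such levels. For heavy conditional tails with bounded scales and bounded local tail indices, it satisfies a finite-sample oracle inequality with leading constant arbitrarily close to one. It needs no smoothness in the covariate, no independence and no knowledge of a second-order parameter. The remainder consists of the extrapolation rate of the problem without covariates, a term quadratic in the error of the best available pilot estimator and, for expectiles, the error in their asymptotic proportionality to quantiles. For two Weissman-type quantile forecasts and independent data we find the exact order of the minimax regret. We then prove that the hold-out choice of both bandwidth and threshold in a partition-based Hill–Weissman estimator is asymptotically optimal. This last result requires Lipschitz and second-order conditions, a nonconstant tail index and, for expectiles, a level high enough relative to the lightest conditional tail.

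**Keywords.** Backtesting, cross-validation, expectiles, extrapolation, heavy tails, oracle inequality, threshold selection.

## 1 Introduction

Let $Y$ be a loss recorded with a covariate $X$, and let $m(x)=\mathbb E[Y\mid X=x]$. The conditional expectile $e(\beta|x)$ of Newey and Powell (1987) is the unique solution $y$ of
$$(2\beta-1)\,\mathbb E[(Y-y)_+\mid X=x]=(1-\beta)(y-m(x)).\tag{1.1}$$
For $\beta\ge1/2$ it is a coherent risk measure. Like the conditional quantile $q(\beta|x)$, it is also elicitable, so competing forecasts can be ranked by an average score (Ziegel, 2016; Nolde and Ziegel, 2017).

Girard, Stupfler and Usseglio-Carleve (2022), henceforth GSU, estimate $e(\beta|x)$ for $\beta$ arbitrarily close to 1. They smooth at an intermediate level and extrapolate as in Weissman (1978), so a bandwidth and a threshold must be chosen. Elicitability does not settle this choice. Suppose that $N$ validation observations are available and $N(1-\beta)\to0$. With probability tending to one, none exceeds half of its true conditional expectile, and the asymmetric squared loss then prefers $e/2$ to $e$. See Brehmer and Strokorb (2019) and Coelho (2026) on the limits of scoring in the tail. GSU tune the bandwidth at the fixed level 0.95 and the threshold against a pilot Hill estimator, and they give no theory for this rule.

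At central levels, cross-validated bandwidths are asymptotically as good as the best bandwidth for the sample at hand (Stone, 1984; Härdle and Marron, 1985). Without covariates, the threshold minimizing asymptotic mean squared error can be estimated under second-order regular variation (Drees and Kaufmann, 1998). Tuning rules with covariates appear in Durrieu et al. (2015) and Daouia et al. (2023), and Northrop et al. (2017) compare thresholds by predictive performance above a common validation threshold. The bounds of Aghbalou et al. (2024) concern extreme covariates rather than extreme responses. Engelke et al. (2026) review the area. We know of no result showing that a validation rule ranks extrapolated conditional risk estimates with asymptotically no loss.

This paper provides such a rule. The difference between the squared errors of two forecasts is a weighted *average* of the unknown risk over the covariate, plus a known quantity. An average can be estimated much further into the tail than a function can. We validate each pair of forecasts at the highest threshold at which the two can still be told apart, which removes the need to estimate a bias. There are three results.

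- Theorem 1 is an oracle inequality for arbitrary forecasts and dependent data, under bounds on the conditional scale and local tail index.
- Theorem 2 determines when two Weissman-type quantile forecasts can be ranked with negligible regret. They must be consistent, but less accurate than the optimal rate without covariates. Nonparametric conditional estimators typically fall in this range.
- Theorem 3 gives, under regularity conditions, an analogue of the Härdle–Marron theorem for the joint choice of bandwidth and threshold of a partition-based estimator. It also shows that the rule competes with deterministic tunings of the kernel estimators of GSU.

Several ingredients are known. De Haan and Zhou (2021) estimate an integrated tail index faster than its local values. Our pseudo-responses come from the formula of Rockafellar and Uryasev (2000), whose one-sided, quadratic error is exploited in causal inference by Dorn et al. (2025). Selection by the number of pairwise wins is used in density estimation (Devroye and Lugosi, 2001). The lower bounds adapt constructions of Hall and Welsh (1984) and Robins and Ritov (1997).

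Section 2 defines the rule and Section 3 states the results. The Appendix contains the proofs.

## 2 Validation of extreme conditional forecasts

We observe $(X_t,Y_t)$ for $1\le t\le N$, with $X_t$ in an arbitrary measurable space. Given $X_t$ and all earlier observations, $Y_t$ has quantile function $q(\cdot|X_t)$. Since $X_t$ may contain the date and the whole past, neither independence nor stationarity is assumed. Write
$$Q(u|x)=\log q(1-e^{-u}|x),\qquad \ell=\log\frac1{1-\beta},\qquad Z=\log\max(Y,1).$$
Fix $L\ge4$. Our tail conditions are the following.

$(\mathcal H)$ For every $x$, $Q(\cdot|x)$ is absolutely continuous on $[1,\infty)$, with $0\le Q(1|x)\le L$, $1/L\le Q'(u|x)\le L$, and $Q'(u|x)\to\gamma(x)$ as $u\to\infty$.

$(\mathcal E)$ For every $x$, $\mathbb E[|Y|\mid X=x]\le L$, and $Q'(u|x)\le1-1/L$ for $u\ge L$.

The limit in $(\mathcal H)$ is the von Mises condition in assumption $\mathcal C_1$ of GSU, and $\gamma(x)$ is the conditional tail index. Condition $(\mathcal E)$ is used for expectiles, and it allows infinite variance. The dependence on $x$ need only be measurable. Put
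$$r(u|x)=Q'(u|x)-\gamma(x),\qquad A(u|x)=\sup_{v\ge u}|r(v|x)|,\qquad \chi(\gamma)=\gamma\log\frac{\gamma}{1-\gamma}.$$
The function $\chi$ is convex on $(0,1)$, and $\log e(\beta|x)-Q(\ell|x)\to\chi(\gamma(x))$ as $\beta\to1$.

The target is $f^*=\log e(\beta|\cdot)$. We are given forecasts $f_1,\dots,f_M$ of it, with $M\ge2$. They are fixed functions of $x$, for instance estimates from a training sample or rolling forecasts. Let $P_N$ denote the average over the observations, and let $\|g\|^2=P_N[g(X)^2]$. Then $\|f_j-f^*\|$ is the root mean squared logarithmic error of forecast $j$.

We are also given $M$ *pilots*. Pilot $j$ consists of guesses $T_j(u|x)$ of $Q(u|x)$, for integers $u\ge2$, and a guess $\gamma_j(x)$ of $\gamma(x)$. Any Weissman-type estimator supplies both a forecast and a pilot. Most pilots may be poor, and we do not know which ones are good. We require only
$$|f_j|\le L\ell,\qquad 0\le T_j(u|\cdot)\le Lu,\qquad 1/L\le\gamma_j\le1-1/L,\tag{2.1}$$
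which can be enforced by clipping. The rule makes no other use of $L$.

Define
$$W_j(u)=T_j(u|X)+e^u\,(Z-T_j(u|X))_+,\qquad S(u|x)=\mathbb E[Z\mid Z>Q(u|x),\,X=x].$$
The bias $\mu_j(u|x)=\mathbb E[W_j(u)\mid X=x]-S(u|x)$ is nonnegative, and it is locally quadratic in the error of $T_j$ (Lemma 1). Taking a minimum therefore discards poor pilots. For a weight function $w=w_+-w_-$, we estimate $P_N[wS(u|\cdot)]$ and $P_N[w\gamma]$ by
$$\widehat S_u(w)=\min_jP_N[w_+W_j(u)]-\min_jP_N[w_-W_j(u)],\qquad \widehat\Gamma_u(w)=\widehat S_{u+1}(w)-\widehat S_u(w).$$
A convex function is the maximum of its tangents. For $w\ge0$ we accordingly estimate $P_N[w\chi(\gamma)]$ by
$$\widehat\chi_u(w)=\max_j\Big\{P_N\big[w\,(\chi(\gamma_j)-\gamma_j\chi'(\gamma_j))\big]+\widehat\Gamma_u\big(w\chi'(\gamma_j)\big)\Big\}.$$
The extrapolated estimator of $P_N[wf^*]$ is
$$\widehat F_u(w)=\widehat S_u(w)+(\ell-u-1)\,\widehat\Gamma_u(w)+\widehat\chi_u(w_+)-\widehat\chi_u(w_-).\tag{2.2}$$
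For the quantile target $f^*=\log q(\beta|\cdot)$, the last two terms are omitted.

**The selection rule.** Fix a tolerance $\varepsilon\in(0,1)$ and a confidence parameter $\Lambda\ge\log(M\log N)$. Set
$$s_u=\sqrt{\Lambda e^u/N},\qquad \bar u=\lfloor\min(\ell,\log N)\rfloor .$$

1. For each pair $i<j$, let $u$ be the largest integer in $[2,\bar u]$ with $s_u\le\varepsilon\|f_i-f_j\|/\ell$. If there is none, take $u=2$.
2. Forecast $i$ wins if $\widehat F_u(f_i-f_j)\ge P_N[f_i^2-f_j^2]/2$. Otherwise forecast $j$ wins.
3. Let $\widehat f$ be a forecast with the largest number of wins.

## 3 Main results

### 3.1 An oracle inequality

Define
$$\zeta(u)=\min_j\|\mu_j(u|\cdot)\|,\qquad B(u)=\|A(u|\cdot)\|+\max_{u\le v\le\bar u+1}\zeta(v),$$
where $u$ and $v$ are integers, and
$$H=\|f^*-Q(\ell|\cdot)-\chi(\gamma)\|+\min_j\|(\gamma_j-\gamma)^2\|.$$

**Theorem 1.** *Assume $(\mathcal H)$, $(\mathcal E)$ and (2.1). There is a constant $C$, depending only on $L$, with the following property. If $\ell,N\ge C$ and $\varepsilon\le1/C$, then with probability at least $1-e^{-\Lambda}$,*
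$$\|\widehat f-f^*\|\le(1+C\varepsilon)\min_j\|f_j-f^*\|+C\ell\min_{2\le u\le\bar u}\Big\{B(u)+\frac{s_u}{\varepsilon}\Big\}+CH.\tag{3.1}$$
*For the quantile target the same holds without $(\mathcal E)$ and with $H=0$.*

To interpret (3.1), consider the second-order bound
$$|r(u|x)|\le Le^{-\kappa u}\quad\text{for all }u\ge1\text{ and all }x,\tag{3.2}$$
where $\kappa>0$ plays the role of $-\rho$ in GSU. It implies that, for some function $b$,
$$Q(u|x)=b(x)+\gamma(x)u+O(e^{-\kappa u}).$$
Suppose that $\ell\ge\log N$, that $\varepsilon^2N/\Lambda$ is large, and that one pilot has threshold error at most $\sigma+O(e^{-\kappa u})$ for $u\le\bar u+1$, where $\sigma\le1/2$. The middle term of (3.1) is then at most of order
$$\ell\,\Big\{\Big(\frac{\Lambda}{\varepsilon^2N}\Big)^{\kappa/(2\kappa+1)}+\sigma^2\Big\}.\tag{3.3}$$
The exponent $\kappa/(2\kappa+1)$ is that of tail index estimation *without* covariates (Hall and Welsh, 1984). The rule attains it without knowing $\kappa$. The complexity of the covariate enters only through $\log M$ and the square of the pilot error.

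The first term of $H$ is evaluated at the extreme level $\beta$. Under (3.2), Lemma 3 bounds it by a constant times $(1-\beta)^\kappa+(1-\beta)^{\inf\gamma}$.

### 3.2 The exact range in which validation is possible

Both terms of (3.3) are unavoidable, up to logarithmic factors. Take independent, identically distributed pairs with $X$ uniform on $[0,1]$. Consider the quantile target at $\beta=1-1/N$, so that $\ell=\log N$.

A *comparison problem of accuracy $\sigma$* consists of a distribution satisfying $(\mathcal H)$ and (3.2), together with two forecasts $f_j=b_j+\gamma_j\ell$ such that
$$\sup_x\big\{|b_j(x)-b(x)|+\ell\,|\gamma_j(x)-\gamma(x)|\big\}\le\sigma,\qquad j=1,2.$$
The minimax regret is
$$\mathcal R_N(\sigma)=\inf_{\widehat\jmath}\ \sup\ \mathbb E\Big[\|f_{\widehat\jmath}-f^*\|-\min_j\|f_j-f^*\|\Big].$$
The supremum is over all such problems. The infimum is over all rules, which may use the data, the functions $(b_j,\gamma_j)$ and the values of $\kappa$, $L$ and $\sigma$.

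**Theorem 2.** *For all sufficiently large $N$, uniformly in $0<\sigma\le1$ and with constants depending only on $\kappa$ and $L$,*
$$\mathcal R_N(\sigma)\asymp\sigma^2+\min\big(\sigma,\ N^{-\kappa/(2\kappa+1)}\log N\big).$$
*In particular, $\mathcal R_N(\sigma_N)=o(\sigma_N)$ if and only if*
$$\sigma_N\to0\quad\text{and}\quad\frac{\sigma_N}{N^{-\kappa/(2\kappa+1)}\log N}\to\infty.$$

Without covariates, an optimally tuned Weissman estimator has error of order $N^{-\kappa/(2\kappa+1)}\log N$. At that accuracy the worst-case regret is comparable to the error itself. Smoothing over a covariate slows estimation but leaves this term of the regret unchanged. The next section uses that gap.

### 3.3 Choice of the bandwidth and the threshold

Take a training sample of size $n$ and an independent validation sample of size $N$, with $n/\log n\le N\le n$. Both consist of independent copies of $(X,Y)$. Write $\|g\|_2^2=\int g^2\,d\mathbb P_X$ and assume the following.

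$(\mathcal L)$ The covariate has a density on $[0,1]^p$ with values in $[1/L,L]$. Condition (3.2) holds, $b$ and $\gamma$ are Lipschitz, and $1/L<\gamma<1-1/L$.

Let $\mathcal G_n$ be the set of **all** pairs $(h,K)$ such that $1/h$ and $K$ are integers and
$$\log^2n\le K\le nh^p/\log n.$$
Partition $[0,1]^p$ into cubes of side $h$. In a cube $I$ containing $n_I$ training points, order the values of $Z$ as $Z_{(1)}\ge Z_{(2)}\ge\cdots$. Let $\widehat\gamma$ be the Hill estimator
$$\widetilde\gamma=\frac1K\sum_{i=1}^K\big(Z_{(i)}-Z_{(K+1)}\big)$$
clipped to $[1/L,1-1/L]$. On $I$, put
$$\widehat b=Z_{(K+1)}-\widehat\gamma\log\frac{n_I}K,\qquad f_{h,K}=\widehat b+\widehat\gamma\ell+\chi(\widehat\gamma),\qquad T_{h,K}(u|\cdot)=\widehat b+\widehat\gamma u.$$
Clip as in (2.1), and use any fixed admissible values if $n_I\le K$. The function $\exp f_{h,K}$ is estimator (3.8) of GSU with a box kernel and a local Hill estimator, computed at the centre of each cube. Our $K$ is of the order of their $k_nh_n^p$.

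Let $1-\beta\le n^{-\tau}$ for some fixed $\tau\ge1$, and define
$$a_0=\frac1{2+p+1/\kappa},\qquad a_1=\min\Big\{\frac{\kappa}{2\kappa+1},\ 2a_0,\ \tau\min_x\gamma(x)\Big\}.$$
The first two entries of the minimum always exceed $a_0$.

**Theorem 3.** *Assume $(\mathcal H)$, $(\mathcal E)$ and $(\mathcal L)$. Apply the rule with $\varepsilon=1/\log n$ and $\Lambda=\log(M\log N)$ to forecasts and pilots that are computed from the training sample and satisfy (2.1). Suppose that $\log M=n^{o(1)}$ and that the pilots include $(T_{h,K},\widehat\gamma)$ for every $(h,K)\in\mathcal G_n$.*

*(i) For every $a<a_1$, with probability tending to one,*
$$\|\widehat f-f^*\|_2\le\Big(1+\frac C{\log n}\Big)\min_j\|f_j-f^*\|_2+\ell n^{-a}.$$

*(ii) Let $(j_n)$ be a deterministic sequence, and let $0<v_n\le n^a$ for some $a<a_1$. Suppose that, for each $x$ in a set of positive measure, $v_n(f_{j_n}(x)-f^*(x))/\ell$ converges in distribution to a law with no atom at zero. Then*
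$$\|\widehat f-f^*\|_2\le(1+o_{\mathbb P}(1))\,\|f_{j_n}-f^*\|_2 .$$

*(iii) Let the forecasts be the $f_{h,K}$. Suppose that $\gamma$ is not constant and that $\tau\min\gamma>a_0$. Suppose also that, for some ball and one fixed sign, $\pm r(u|x)\ge e^{-\kappa u}/L$ for all $x$ in the ball and all $u\ge L$. Then*
$$\frac{\|\widehat f-f^*\|_2}{\min_{(h,K)\in\mathcal G_n}\|f_{h,K}-f^*\|_2}\ \xrightarrow{\ \mathbb P\ }\ 1.$$

*The same statements hold for the quantile target, with $\chi$ and every occurrence of $\tau\min\gamma$ removed.*

The denominator in (iii) is the error of the best bandwidth and threshold for the realized sample, chosen with knowledge of the truth. The remainder $r$ need not be regularly varying in $e^u$. The condition $\tau\min\gamma>a_0$ makes the contribution of the conditional mean to the expectile negligible. It holds for all $\tau\ge1$ if $\min\gamma\ge1/(p+2)$. In the Burr model simulated by GSU, part (iii) applies to quantiles for $\tau\ge1$ and to expectiles for $\tau>5/4$.

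Part (ii) covers general kernels. Theorems 2 and 3 of GSU assume $k_nh_n^{p+2}\to0$ and a bounded normalized second-order bias. With second-order parameter $-\kappa$, these conditions force $\sqrt{k_nh_n^p}\le n^{a_0+o(1)}$. Suppose that $\tau\min\gamma>a_0$, and consider any deterministic tuning in the list to which those theorems apply, with a Gaussian limit, on a set of positive measure. By (ii), the selected forecast is asymptotically at least as good, even if that tuning depends on the unknown distribution.

Theorem 3 concerns hold-out validation, with a validation fraction that may tend to zero. We do not treat leave-one-out validation or refitting on the pooled sample.

## 4 Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line. In Lemmas 1–3 and Theorem 1 they depend only on $L$. In Theorem 2 they may also depend on $\kappa$, and in Lemma 4 and Theorem 3 on the distribution.

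### 4.1 Preliminary results

**Lemma 1.** *Assume $(\mathcal H)$. Fix $x$, $u\ge2$ and $T\in[0,Lu]$, and work conditionally on $X=x$. Let $W=T+e^u(Z-T)_+$ and $\mu=\mathbb EW-S(u)$.*

*i) $S(u)=Q(u)+\gamma+O(A(u))$ and $S(u+1)-S(u)=\gamma+O(A(u))$.*

*ii) $\mu\ge0$. If $|T-Q(u)|\le1$, then $\mu\le C(T-Q(u))^2$.*

*iii) $\mathbb EW^k\le k!\,C^ke^{(k-1)u}(1+\mu)$ for all integers $k\ge2$.*

*iv) There is a function $W'$ of $(x,Y)$ with $0\le W'\le W$, $\mathbb EW'\ge S(u)$ and $\mathbb E(W')^k\le k!\,C^ke^{(k-1)u}$ for all integers $k\ge2$.*

**Proof.** Represent $Y$ as $q(1-e^{-V}|x)$, with $V$ standard exponential. Then
$$S(u)=\int_0^\infty Q(u+t)e^{-t}dt=Q(u)+\int_0^\infty Q'(u+t)e^{-t}dt.\tag{4.1}$$
This gives i), and also $0\le S(u)-Q(u)\le L$.

Let $\pi(T)=\mathbb E(Z-T)_+$. The convex function $T\mapsto T+e^u\pi(T)$ has right derivative $1-e^u\mathbb P(Z>T)$. It is therefore minimal at $Q(u)$, where it equals $S(u)$. At $T=Q(v)$ with $v\ge1$, the derivative is $1-e^{u-v}$, and $|u-v|\le L|T-Q(u)|$. This proves ii) when $T\ge Q(1)$. If $Q(u)-1\le T<Q(1)$, then $u\le L+1$, so $\mu\le C$, while $|T-Q(u)|\ge1/L$. Thus ii) holds in this case too.

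If $T=Q(v)$ with $v\ge1$, then $(Z-T)_+$ lies between $(V-v)_+/L$ and $L(V-v)_+$. If $T<Q(1)$, then $(Z-T)_+\le L\max(1,V)$ and $\pi(T)\ge1/(eL)$. In both cases,
$$\mathbb E(Z-T)_+^k\le k!\,C^k\pi(T).\tag{4.2}$$
Moreover, $T^k\le(Lu)^k\le C^ke^{(k-1)u}$ for $k\ge2$.

Put $\Delta=Q(u)-T$, and note that $\Delta\le Lu$. If $\Delta\ge0$, then $v=u-\Delta/(2L)$ satisfies $v\ge1$ and $Q(v)\ge T+\Delta/2$. Hence
$$e^u\pi(T)\ge\tfrac12\Delta\,e^{\Delta/(2L)}.\tag{4.3}$$
Now $e^u\pi(T)=\mu+S(u)-T\le\mu+\Delta+L$. For $\Delta\le4L$ this is at most $\mu+5L$. For $\Delta>4L$, (4.3) gives $e^u\pi(T)\ge2(\Delta+L)$, and so $e^u\pi(T)\le2\mu$. Together with (4.2), this proves iii).

For iv), set
$$\vartheta=\frac{(S(u)-T)_+}{e^u\pi(T)}\in[0,1],\qquad W'=T+\vartheta e^u(Z-T)_+.$$
Then $\mathbb EW'=\max(T,S(u))$. By (4.2), the $k$th moment of the second term of $W'$ is at most $k!\,C^ke^{(k-1)u}\,\vartheta\,(S(u)-T)_+$. If $\Delta\le4L$, then $\vartheta(S(u)-T)_+\le5L$. Otherwise (4.3) bounds this product by $2(\Delta+L)^2\Delta^{-1}e^{-\Delta/(2L)}\le C$. $\square$

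Part iv) prevents a poor pilot from attaining the minimum in $\widehat S_u$ through a large downward fluctuation.

**Lemma 2.** *Assume $(\mathcal H)$ and (2.1). Let $w$ be a fixed function with $|w|\le1$. Let $u\ge2$ be an integer, $z\ge1$, $N\ge3$ and $s=\sqrt{ze^u/N}$. With probability at least $1-CM(\log N)e^{-z}$,*
$$\big|\widehat S_u(w)-P_N[wS(u|\cdot)]\big|\le C\big\{\|w\|\,(s+\zeta(u))+s^2\big\}.$$

**Proof.** It suffices to treat $w\ge0$. Fix $j$, and let $\xi_t$ be the value of $wW_j(u)$ at observation $t$. Let $\mathbb E_t$ denote expectation given $X_t$ and the past. Write $C_0$ for the constant in Lemma 1 iii) and iv). For $|\lambda|\le1/(2C_0e^u)$,
$$\log\mathbb E_te^{\lambda(\xi_t-\mathbb E_t\xi_t)}\le\sum_{k\ge2}\frac{|\lambda|^k\,\mathbb E_t\xi_t^k}{k!}\le2C_0^2\lambda^2e^u\,w(X_t)^2\,(1+\mu_j(u|X_t)).$$
Take $\lambda=\theta/(2C_0e^u)$ with $0<\theta\le1$, and apply Markov's inequality to the resulting exponential supermartingale. With probability at least $1-e^{-z}$,
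$$\frac1N\sum_t(\xi_t-\mathbb E_t\xi_t)\le C_0\theta\,P_N[w^2(1+\mu_j)]+\frac{2C_0s^2}{\theta}.$$
Take a union bound over $j$ and over $\theta=2^{-i}$ with $0\le i\le\log_2N$. Since $s\ge N^{-1/2}$, one of these values is within a factor 2 of $\min(1,s/\|w\|)$. Also $P_N[w^2\mu_j]\le P_N[w\mu_j]\le\|w\|\|\mu_j\|$. Therefore, for every $j$,
$$P_N[wW_j(u)]\le P_N[wS(u|\cdot)]+C\{\|w\|(s+\|\mu_j(u|\cdot)\|)+s^2\}.$$
Repeat the argument with negative $\lambda$ and the minorants $W'_j$ of Lemma 1 iv). For every $j$ this gives
$$P_N[wW_j(u)]\ge P_N[wW'_j]\ge P_N[wS(u|\cdot)]-C\{\|w\|s+s^2\}.$$
Minimizing over $j$ completes the proof. $\square$

The next lemma is a uniform form of the known proportionality between extreme expectiles and quantiles (see equation (3.3) of GSU).

**Lemma 3.** *Under $(\mathcal H)$ and $(\mathcal E)$, for all $x$ and all $\ell$ larger than a constant depending on $L$,*
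$$|\log e(\beta|x)-Q(\ell|x)-\chi(\gamma(x))|\le C\big\{A(\ell-C|x)+e^{-Q(\ell|x)}\big\}.$$

**Proof.** For $v\ge L$ and $y=e^{Q(v)}$, we have $\mathbb E(Y-y)_+=ye^{-v}G(v)$, where
$$G(v)=\int_0^\infty\big(e^{Q(v+t)-Q(v)}-1\big)e^{-t}dt.$$
Since $1/L\le Q'\le1-1/L$ in this range, $c\le G(v)\le C$ and $G(v)=\gamma/(1-\gamma)+O(A(v))$. Equation (1.1) becomes
$$e^{\ell-v}G(v)=\frac{1-me^{-Q(v)}}{2\beta-1}.$$
For large $\ell$ and $v\ge\ell/2$, the right-hand side lies in $[1/2,2]$. By continuity there is a root $v=\ell+O(1)$, and by uniqueness it corresponds to the expectile. Taking logarithms and using $e^{-\ell}\le Ce^{-Q(\ell)}$ gives
$$v-\ell=\log\frac{\gamma}{1-\gamma}+O\big(A(\ell-C)+e^{-Q(\ell)}\big).$$
Substitute this into $Q(v)=Q(\ell)+(v-\ell)\{\gamma+O(A(\ell-C))\}$. $\square$

**Lemma 4.** *Assume $(\mathcal H)$ and $(\mathcal L)$. With probability tending to one, the following holds simultaneously for all $(h,K)\in\mathcal G_n$ with $h\le1/\log n$, all cubes $I$ and all $x\in I$. We have $n_I\asymp nh^p$ and, with $u=\log(n_I/K)$ and $\delta=\sqrt{(\log n)/K}$,*
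$$Z_{(K+1)}=b(x)+\gamma(x)u+O(h\log n+e^{-\kappa u}+\delta),\qquad \widetilde\gamma=\gamma(x)+R_I+O(h+\delta),$$
*where $|R_I|\le Ce^{-\kappa u}$. Under the sign condition of Theorem 3(iii), $|R_I|\ge ce^{-\kappa u}$ for cubes inside the ball.*

**Proof.** There are at most $n^3$ triples $(h,K,I)$, so a failure probability $O(n^{-4})$ for each suffices. Since $nh^p\ge\log^3n$, Chernoff's bound gives $n_I\asymp nh^p$. In particular, $u\ge\log\log n-C$.

Given the cube memberships, the values of $Z$ in $I$ are independent draws from a mixture of the conditional laws. Let $Q_I(v)$ be the quantile of this mixture at level $1-e^{-v}$. It lies between the infimum and the supremum of $Q(v|x')$ over $x'\in I$. Chernoff's bound places $Z_{(K+1)}$ between $Q_I(u-C\delta)$ and $Q_I(u+C\delta)$. The first expansion follows from $(\mathcal L)$. It also shows that $Z_{(K+1)}>L$, so the mixture has no atom from this point on.

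Given $Z_{(K+1)}=z$, the $K$ unordered excesses are independent. Their common law is a mixture of the conditional excess laws above $z$. For $x'\in I$ we have $z=Q(u'|x')$ with $u'=u+O(1)$. By (4.1), the corresponding mean excess is
$$\gamma(x')+\int_0^\infty r(u'+t|x')e^{-t}dt .$$
Let $R_I$ be the mixture average of the integral. Both bounds on $R_I$ follow from those on $r$. The excesses are stochastically dominated by $L$ times a standard exponential variable, so Bernstein's inequality gives the second expansion. $\square$

### 4.2 Proofs of main results

#### 4.2.1 Proof of Theorem 1

All the estimators in (2.2) are positively homogeneous in $w$. Consider the weights $w=(f_i-f_j)/\ell$ and $w_\pm\chi'(\gamma_k)$. There are $O(M^3)$ of them, and each is bounded by a constant. Apply Lemma 2 to all of them, at all integer levels in $[2,\bar u+1]$, with $z=C\Lambda$. The conclusions hold simultaneously with probability at least $1-e^{-\Lambda}$. We work on this event.

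Fix $w=(f_i-f_j)/\ell$ and put $d=\|w\|$. By Lemma 1 i),
$$Q(\ell|x)=S(u|x)+(\ell-u-1)\{S(u+1|x)-S(u|x)\}+O(\ell A(u|x)).$$
By the Cauchy–Schwarz inequality, the first two terms of (2.2) therefore differ from $P_N[wQ(\ell|\cdot)]$ by at most $C\ell\{d(s_u+B(u))+s_u^2\}$.

Likewise, the $k$th term in the maximum defining $\widehat\chi_u(w_\pm)$ is within $C\{d(s_u+B(u))+s_u^2\}$ of $P_N[w_\pm t_k]$, where
$$t_k=\chi(\gamma_k)+\chi'(\gamma_k)(\gamma-\gamma_k).$$
Convexity and the boundedness of $\chi''$ on $[1/L,1-1/L]$ give $\chi(\gamma)-C(\gamma_k-\gamma)^2\le t_k\le\chi(\gamma)$. Maximizing over $k$ and collecting terms, we obtain, for every integer $u\in[2,\bar u]$,
$$\big|\widehat F_u(w)-P_N[wf^*]\big|\le C\big\{\ell d\,(s_u+B(u))+\ell s_u^2+dH\big\}.\tag{4.4}$$
For the quantile target this paragraph is not needed, and (4.4) holds with $H=0$.

Write $D_j=\|f_j-f^*\|$. Let $u^\circ$ attain the minimum over $u$ in (3.1), and set
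$$R=\ell\{B(u^\circ)+s_{u^\circ}/\varepsilon\}+H.$$
We claim that whenever $i$ wins against $j$,
$$D_i\le(1+C\varepsilon)D_j+CR.\tag{4.5}$$
We may assume that $D_i>D_j$. The triangle inequality gives $D_i-D_j\le\ell d\le D_i+D_j$. If $\varepsilon d<s_{u^\circ}$, then $D_i-D_j\le R$ and the claim holds.

Otherwise, the level $u$ used for this pair satisfies $u\ge u^\circ$ and $s_u\le\varepsilon d$. The map $\widehat F_u$ is odd. So, whichever of $i$ and $j$ is the smaller index, a win by $i$ implies $\widehat F_u(f_i-f_j)\ge P_N[f_i^2-f_j^2]/2$. Hence
$$(D_i-D_j)\,\ell d\le D_i^2-D_j^2\le2\ell\,\{\widehat F_u(w)-P_N[wf^*]\}.$$
Since $B$ is nonincreasing, (4.4) yields
$$D_i-D_j\le C\{\varepsilon\ell d+\ell B(u^\circ)+H\}\le C\varepsilon(D_i+D_j)+CR.$$
This gives (4.5) for small $\varepsilon$.

Let $i$ be the selected index and $j$ a best one. If $j$ wins against $i$, there is an index $k$ such that $i$ wins against $k$ and $k$ wins against $j$. Otherwise $j$ would have more wins than $i$. At most two applications of (4.5) now give (3.1). $\square$

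#### 4.2.2 Proof of Theorem 2

Put $u=\ell/(2\kappa+1)$ and $\varrho=e^{-\kappa u}=\sqrt{e^u/N}=N^{-\kappa/(2\kappa+1)}$.

*Upper bound.* Use the single pilot $T(v|x)=b_1(x)+\gamma_1(x)v$ at $v\in\{u,u+1\}$, with pseudo-responses $W(v)$. Set $\Delta(v)=T(v)-b-\gamma v$. For large $N$,
$$|\Delta(v)|\le\sigma,\qquad|\Delta(u+1)-\Delta(u)|\le\sigma/\ell .$$
In $\mathbb E[(Z-T)_+\mid X=x]=\int(Q(t|x)-T)_+e^{-t}dt$, only values $t\ge v-C$ contribute. The same is true when $Q(t|x)$ is replaced by $b+\gamma t$. Making this replacement gives
$$\mathbb E[W(v)\mid X=x]=b+\gamma(v+1)+\psi(\Delta(v))+O(\varrho),\qquad\psi(\Delta)=\Delta+\gamma(e^{-\Delta/\gamma}-1).$$
On $[-\sigma,\sigma]$ we have $|\psi|\le C\sigma^2$ and $|\psi'|\le C\sigma$. Thus $W^*=W(u)+(\ell-u-1)\{W(u+1)-W(u)\}$ satisfies
$$\mathbb E[W^*\mid X]=f^*(X)+O(\sigma^2+\ell\varrho),\qquad\operatorname{Var}(W^*\mid X)\le C\ell^2e^u.$$

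Let $w=f_1-f_2$. Choose $f_1$ if $P_N[wW^*]\ge P_N[f_1^2-f_2^2]/2$, and $f_2$ otherwise. The regret is zero if $\|w\|=0$. If not, the argument leading to (4.5) bounds it by $2|P_N[w(W^*-f^*)]|/\|w\|$. Given the covariates, this has expectation at most $C(\sigma^2+\ell\varrho)$. The regret is also at most $\|w\|\le2\sigma$. The upper bound follows.

*First lower bound.* Let $\delta=c\min(\sigma/\ell,\varrho)$, with $c$ small. Take $Y$ independent of $X$, with one of the log-quantile functions
$$Q_0(v)=v/2,\qquad Q_1(v)=v/2+\delta(v-u)_+ ,\qquad v\ge0.$$
Both satisfy $(\mathcal H)$ and (3.2). Offer the forecasts with parameters $(0,1/2)$ and $(-\delta u,1/2+\delta)$. They have accuracy $\sigma$ under both laws, and each is exact under one of them. A wrong choice costs $\delta(\ell-u)=2\kappa\delta\ell/(2\kappa+1)$.

The two laws of $\log Y$ agree below $u/2$. Above it, both have mass $e^{-u}$ and exponential excesses, with means $1/2$ and $1/2+\delta$. The Kullback–Leibler divergence between the samples is therefore at most $CNe^{-u}\delta^2\le Cc^2$. By Pinsker's inequality, every rule errs with probability at least $1/4$ under one of the laws. Hence $\mathcal R_N(\sigma)\ge c\min(\sigma,\ell\varrho)$.

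*Second lower bound.* It remains to show that $\mathcal R_N(\sigma)\ge c\sigma^2$. If $\sigma\le N^{-1/4}$, this follows from the first bound, so assume $\sigma>N^{-1/4}$. Put $s=\sigma/4$ and $\nu=\tfrac12\log\cosh(2s)$. Then $cs^2\le\nu\le s^2$.

Split $[0,1]$ into $N^3$ equal intervals, and let $\xi$ equal $+1$ or $-1$ on each of them. Under $\mathbb P_\xi$, let
$$\log Y=V/2+s\,\xi(X),$$
with $V$ standard exponential and independent of $X$. Under $\mathbb P_0$, replace $\xi(X)$ by a fair random sign drawn afresh for each observation. All these laws have $\gamma=1/2$ and $r=0$ on $[1,\infty)$. Their intercepts are $b=s\xi$ and $b=\nu$, respectively.

Offer the forecasts $f_\pm=\nu/2\pm s+\ell/2$. They have accuracy $\sigma$ under every one of these laws. Denote their errors by $D_\pm$. Under $\mathbb P_0$, choosing $f_-$ costs $\nu$. Under $\mathbb P_\xi$,
$$D_+^2-D_-^2=2\nu s-4s^2P_N[\xi],\qquad D_\pm\le3s.$$

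Now draw the signs defining $\xi$ independently and fairly. With probability at least $1-1/N$, the covariates fall in distinct intervals. On that event the $\xi(X_t)$ are independent fair signs, and the data have the same conditional law as under $\mathbb P_0$. Since $\nu/s\ge cN^{-1/4}$, we also have $P_N[\xi]\le\nu/(4s)$ with probability tending to one. In that case choosing $f_+$ costs at least $\nu/6$.

Suppose a rule chooses $f_+$ with probability $\alpha$ under $\mathbb P_0$. Its expected regret is $(1-\alpha)\nu$ under $\mathbb P_0$, and at least $(\alpha-o(1))\nu/6$ on average over $\xi$. The larger of the two is at least $c\sigma^2$. $\square$

#### 4.2.3 Proof of Theorem 3

Lemma 3 and (3.2) give, uniformly in $x$,
$$f^*=b+\gamma\ell+\chi(\gamma)+O(n^{-a_1}).\tag{4.6}$$
For the quantile target, (4.6) holds without $\chi(\gamma)$ and with error $O(n^{-\kappa})$. The rest of the proof is the same in both cases.

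*Proof of (i).* Take $h\asymp n^{-a_0}$ and $K\asymp n^{2a_0}$. Then $K/(nh^p)\asymp n^{-a_0/\kappa}$, so this pair belongs to $\mathcal G_n$. By Lemma 4, with probability tending to one, its $\widehat b$ and $\widehat\gamma$ are uniformly within $n^{-a_0+o(1)}$ of $b$ and $\gamma$. Clipping does not increase the threshold error. Lemma 1 ii) therefore gives, for large $u$,
$$B(u)\le Ce^{-\kappa u}+n^{-2a_0+o(1)}.$$
Also $H\le n^{-a_1+o(1)}$.

Apply Theorem 1 conditionally on the training sample, and evaluate the minimum at $e^u\asymp N^{1/(2\kappa+1)}$. The remainder is at most $\ell n^{-a_1+o(1)}$. Finally, $|f_j-f^*|\le C\ell$. Bernstein's inequality applied to $(f_j-f^*)^2$ shows that, with probability tending to one,
$$\max_j\big|\|f_j-f^*\|-\|f_j-f^*\|_2\big|\le C\ell\sqrt{\Lambda/N}.$$
Since $a_1<1/2$, this proves (i).

*Proof of (ii).* Choose $a<a'<a''<a_1$. For each $x$ in the given set,
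$$\mathbb P\big(|f_{j_n}(x)-f^*(x)|\le\ell n^{-a'}\big)\to0.$$
By Fubini's theorem and dominated convergence, the measure of the points of that set where this inequality holds tends to zero in probability. Hence $\|f_{j_n}-f^*\|_2\ge c\ell n^{-a'}$ with probability tending to one. Now apply (i) with exponent $a''$.

*Proof of (iii).* Here $a_0<a_1$. Fix $a\in(a_0,a_1)$. By (i), applied with an exponent in $(a,a_1)$, it suffices to show that with probability tending to one no pair in $\mathcal G_n$ satisfies
$$\|f_{h,K}-f^*\|_2\le\ell n^{-a}.\tag{4.7}$$
We derive three incompatible consequences of (4.7).

*Step 1: the bandwidth must be small.* Let $d_h(g)$ be the $\|\cdot\|_2$-distance from $g$ to the functions that are constant on each cube. At a point $x$ where $\gamma$ is differentiable, the variance of $\gamma$ under the uniform law on the cube containing $x$ is $h^2|\nabla\gamma(x)|^2/12+o(h^2)$. Rademacher's theorem and Fatou's lemma give $\liminf_{h\to0}d_h(\gamma)/h>0$. Moreover, $d_h(\gamma)>0$ for each $h$, because $\gamma$ is continuous and not constant. Thus $d_h(\gamma)\ge ch$ whenever $1/h$ is an integer.

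Since $d_h(b+\chi(\gamma))\le Ch$, (4.6) yields
$$\|f_{h,K}-f^*\|_2\ge(c\ell-C)h-Cn^{-a_1}.$$
So (4.7) forces $h\le Cn^{-a}$, and we consider only such $h$ from now on. On the event of Lemma 4, we then have $\widetilde\gamma-\gamma=o(1)$ uniformly, and neither $\widehat\gamma$ nor $f_{h,K}$ is affected by clipping. Also $u=\log(n_I/K)\le(1-pa)\log n+C$, so that $\ell-u\ge c\ell$. On each cube,
$$f_{h,K}=Z_{(K+1)}+(\ell-u)\widetilde\gamma+\chi(\widetilde\gamma).\tag{4.8}$$

*Step 2: the number of exceedances must be large.* Fix $(h,K)$. Condition on the cube memberships and on the values $Z_{(K+1)}$, assumed to satisfy the conclusions of Lemma 4. The excesses are then independent, within and across cubes. Their densities are at most $L$, because $Q'\ge1/L$.

By Theorem 1.2 of Rudelson and Vershynin (2015), if independent variables have densities bounded by $L$, every linear combination with a unit coefficient vector has density bounded by $\sqrt2L$. The density of $\widetilde\gamma$ is therefore at most $L\sqrt{2K}$.

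As a function of $\widetilde\gamma\in[1/L,1-1/L]$, the right-hand side of (4.8) has slope at least $c\ell$. Let $f_I^*$ be the mean of $f^*(X)$ given $X\in I$. For a small constant $c_1$, the values of $\widetilde\gamma$ that bring (4.8) within $c_1\ell/\sqrt K$ of $f^*_I$ form an interval of conditional probability at most $1/4$. By Hoeffding's inequality, $\widetilde\gamma$ avoids this interval in at least half of the cubes, except with probability
$$\exp(-h^{-p}/8)\le\exp(-cn^{pa}).$$
Take a union bound over $(h,K)$, and apply Jensen's inequality within each cube. This gives $\|f_{h,K}-f^*\|_2\ge c\ell/\sqrt K$ for all the pairs under consideration. So (4.7) forces $K\ge cn^{2a}$.

*Step 3: the threshold must be high.* On cubes inside the ball, (4.6), (4.8) and Lemma 4 give
$$|f_{h,K}-f^*|\ge c\ell\Big(\frac K{nh^p}\Big)^{\kappa}-C\ell\Big(h+\sqrt{\frac{\log n}K}\Big)-Cn^{-a_1}.$$
These cubes have total probability bounded away from zero. By Steps 1 and 2, (4.7) therefore forces
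$$\frac{K}{nh^p}\le n^{-a/\kappa+o(1)}.$$
The same two steps give $K/(nh^p)\ge cn^{(2+p)a-1}$. For large $n$ the two bounds are incompatible, because $a(2+p+1/\kappa)>1$. $\square$
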